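# Square-root regret with the optimal distortion coefficient for reinforcement learning with agent states

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent in a partially observed environment usually acts on an agent state, a finite summary of its history that need not be Markovian. Dong, Van Roy and Zhou showed that such an agent can achieve regret of order $T^{4/5}$ plus a constant multiple of $\Delta T$, where the distortion $\Delta$ measures how poorly the agent state predicts optimal action values. The best exponent and the best constant were left open. In this paper, both are determined. With $n$ agent states and $m$ actions, a single agent has regret at most
$$\bigl(1-\tfrac1m\bigr)\Delta T+\tilde O\bigl((1+\tau_\pi)\,n^{3/2}m^2\sqrt T\bigr)$$
against every history-dependent policy with reward averaging time $\tau_\pi$. It needs no knowledge of $\Delta$, $\tau_\pi$ or $T$. Neither the coefficient $1-1/m$ nor the exponent $1/2$ can be lowered. In particular, a learning agent can beat the loss of $\Delta$ per step that temporal-difference fixed points guarantee. The result is statistical: the agent is not computationally efficient.

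## 1 Introduction

Regret in RL is well understood when the agent observes the state of a finite Markov decision process (MDP). In most applications the environment is only partly observed and is far larger than the agent. The agent then compresses its history into a recursively updated *agent state*. This compression loses information about future rewards, and it destroys the Markov property.

Dong, Van Roy and Zhou [DVZ22] formulated regret minimization in this setting. The environment is arbitrary. A bound may depend on the numbers of agent states and actions, on the time needed to evaluate the reference policy, and on the distortion $\Delta$, but not on the size of the environment. They set two objectives: to optimize the dependence of the long-run loss on $\Delta$, and to approach that loss quickly. In this paper, we determine the optimal coefficient of $\Delta$ and attain it with a remainder of order $\sqrt T$.

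**Review of theoretical papers analyzing learning with agent states.** Under a fixed exploration policy, Q-learning on an agent state converges to the solution of an MDP induced by the stationary distribution. This was shown for memoryless agents in [SJJ94] and for recurrent agent states by Seyedsalehi, Akbarzadeh, Sinha and Mahajan [SASM23], who bound the quality of the limit by the error of the representation. Their induced model is our point of comparison. These papers do not consider regret.

For state aggregation, Van Roy [Van06] showed that a temporal-difference fixed point has a loss per step proportional to the approximation error, with no factor of the horizon. In the present normalization the guarantee is $\Delta$ (see [DVZ22]). Related guarantees hold for policy gradient [Rus20] and for optimistic Q-learning with episodic resets [DVZ19].

The paper closest to our work is [DVZ22]. Its optimistic Q-learning agent has a regret term of order $T^{4/5}$, and the authors note that $T^{2/3}$ is possible when $T$ is known. Its coefficient of $\Delta T$ is three against a reference policy, and four against the optimal average reward. That paper treats coefficient one as the target. Its preprint also suggests that $\sqrt T$ is unattainable without terms exponential in the numbers of agent states and actions.

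Liu, Luo, Ratliff and Zhang [LLRZ26] recently obtained square-root regret in episodic Markov games with an unobserved opponent, also by an inefficient algorithm that weights candidate value tables. One can regard the hidden history as such an opponent. However, the value of the resulting game can be a full $\Delta$ per step below the optimum (Example 1), so this reduction cannot give a coefficient below one.

**Contributions.** First, we construct an agent whose distortion coefficient is $1-1/m$, and we show that no agent does better. Second, the same agent has a remainder of order $\sqrt T$ with polynomial constants. No resets, mixing conditions or bounds on the span of the optimal value function are assumed. The main new idea is to discard the history only at suitable stopping times, whose cost is recovered from the preceding steps.

## 2 Background

**Environments and agent states.** Let $\mathcal A$ and $\mathcal Y$ be finite sets of actions and observations, and let $H_t=(Y_1,A_1,\dots,Y_t)$ be the history. An environment is an arbitrary kernel that gives the law of $Y_{t+1}$ given $(H_t,A_t)$. The agent state takes values in a finite set $\mathcal Z$ and evolves as $Z_{t+1}=f(Z_t,Y_{t+1},A_t)$. We write $Z_t=\sigma(H_t)$. The reward is $R_t=r(Z_t,A_t,Y_{t+1})\in[0,1]$. Throughout, $n=|\mathcal Z|$ and $m=|\mathcal A|\ge2$.

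**Regret, averaging time and distortion.** The following definitions are from [DVZ22]. Let $\lambda_\pi$ be the long-run average reward of a history-dependent policy $\pi$. Its *reward averaging time* $\tau_\pi$ is the least number such that
$$\Bigl|\mathbb E^\pi\Bigl[\sum_{s=t}^{t+k-1}R_s\Bigm|H_t=h\Bigr]-k\lambda_\pi\Bigr|\le\tau_\pi\qquad\text{for all }t,h,k.$$
The regret of an agent against $\pi$ is $\mathrm{Reg}_\pi(T)=\mathbb E\sum_{t=1}^T(\lambda_\pi-R_t)$.

For a planning horizon $\tau\ge1$, let $Q^\star_\tau$ and $V^\star_\tau$ be the optimal history-based value functions for the discount factor $\gamma=1-1/\tau$. The *distortion* is
$$\Delta_\tau=\sup_{a,\ \sigma(h)=\sigma(h')}\bigl|Q^\star_\tau(h,a)-Q^\star_\tau(h',a)\bigr|,\qquad \bar\Delta_s=\sup_{\tau\ge\max(s,1)}\Delta_\tau .$$
A discounted sum is the average of the $k$-step partial sums with weights $(1-\gamma)\gamma^{k-1}$. Therefore,
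$$V^\star_\tau(h)\ge\tau\lambda_\pi-\tau_\pi\qquad\text{for all }h.\tag{1}$$

**Induced MDPs.** Choose for each $z$ a distribution $\xi(\cdot\mid z)$ on the histories with agent state $z$. Averaging the one-step reward and transition law over $\xi$ gives an MDP $(r_\xi,P_\xi)$ on $\mathcal Z$. In this model, the history is discarded and redrawn at every step. The model solved by recurrent Q-learning in [SASM23] is the analogous average over the stationary law of the hidden state. A temporal-difference fixed point is a policy that is greedy for the model induced by its own stationary law.

**Example 1.** Let $n=1$, $\mathcal A=\{0,1\}$ and $R_t=\Delta A_{t-1}$. Then $Q^\star_\tau(H_t,a)=\Delta(A_{t-1}+\gamma a+\gamma^2\tau)$, so the distortion is $\Delta$. The two actions are identical in every induced MDP. Hence always playing $0$ is a temporal-difference fixed point, and it loses $\Delta$ per step. Likewise, an opponent who chooses the history at each step holds the reward to zero.

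**Sparsemax distributions.** For $q\in\mathbb R^{\mathcal A}$ and $d>0$, let $\beta$ solve $\sum_a(q_a-\beta)_+=d$, and put $p_a=(q_a-\beta)_+/d$. This is the sparsemax of $q/d$ [MA16]. Randomized rules of this kind are known in minimax-regret treatment choice [Man07, Sto07].

**Lemma 1.** *If $q_a\le Q_a\le q_a+d$ for all $a$, then*
$$\max_aQ_a-\sum_ap_aQ_a\le d\,(1-\|p\|_2^2).$$

*Proof.* For any action $b$, we have $Q_b-p\cdot Q\le q_b+(1-p_b)d-p\cdot q$. Now use $q_b-dp_b\le\beta$ and $p\cdot q=\beta+d\|p\|_2^2$. ∎

## 3 Theoretical results

The main difficulty is to choose how much history to retain when testing a policy. Suppose a table $q$ satisfies $q(\sigma(h),a)\le Q^\star_\tau(h,a)\le q(\sigma(h),a)+d$. We compare two kinds of step with the target loss $(1-1/m)d$.

- If the history is replaced by another with the same agent state, as in an induced MDP, and a greedy action for $q$ is played, the loss in value is at most $d$. This exceeds the target by $d/m$.
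- If the history is kept and the sparsemax distribution $p$ is played, Lemma 1 puts the loss below the target by at least $(d/m)(m\|p\|_2^2-1)$.

Keeping the history for many steps makes importance weights grow exponentially. But $m\|p\|_2^2-1$ is the $\chi^2$-divergence of $p$ from the uniform distribution, so it also bounds the growth rate of the likelihood ratio. By the time this ratio exceeds a constant, the expected savings pay for discarding the history once. We therefore discard the history only at those times.

Sec. 3.1 builds an agent on this observation, Sec. 3.2 bounds its regret, and Sec. 3.3 gives the lower bounds.

### 3.1 Constructing the agent

We first fix a duration $T$ and an integer planning horizon $\tau\in[1,T]$. Steps are grouped into blocks, blocks into epochs, and epochs into trials. Each trial tests whether a reward level $\ell\in[0,1]$ can be sustained.

The construction uses several standard tools: elimination of value functions by Bellman residuals [Jia+17], mixtures of expert policies [ACFS02], per-decision importance weights [PSS00], and linear multiplicative updates [CMS07].

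**Hypotheses.** Let $\Theta$ be the set of pairs $\theta=(q_\theta,d_\theta)$ with
$$q_\theta\colon\mathcal Z\times\mathcal A\to\{0,\tfrac1\tau,\tfrac2\tau,\dots,\tau\},\qquad d_\theta\in\{\tfrac1\tau,\tfrac2\tau,\dots,2\}.$$
Thus $|\Theta|=2\tau(\tau^2+1)^{nm}$. Let $p_\theta(\cdot\mid z)$ be the sparsemax of $q_\theta(z,\cdot)/d_\theta$, and let $a_\theta(z)$ be a fixed maximizer of $q_\theta(z,\cdot)$. Define
$$v_\theta(z)=\max_aq_\theta(z,a),\qquad u_\theta=v_\theta-\min_zv_\theta(z),\qquad g_\theta=u_\theta+\frac{u_\theta^2}{10\tau}\in[0,1.1\tau].$$
The quadratic term will absorb the variance of the residuals, which is why no span assumption is needed. We use the constants
$$\kappa=\frac1{4m},\qquad W=80m^2,\qquad \eta=\frac1{360W\tau},\qquad \delta=\frac1{nT^2},\qquad \Lambda=2+\log_2\tau,$$
$$M=1+2nm\Lambda\ln|\Theta|,\qquad C=M\Bigl(\frac n\eta\ln\frac4\delta+2\tau\Bigr).$$

**Blocks.** Within a block, time is counted from $0$. The inputs are a level $\ell$, a set $\Theta'\subseteq\Theta$ on which $a_\theta(Z_0)$ is constant, and a distribution $\nu$ on $\Theta'$. For $\theta\in\Theta'$, write
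$$y_t(\theta)=g_\theta(Z_{t+1})-g_\theta(Z_t),\qquad \chi_t(\theta)=\sum_{s<t}\bigl(1+|y_s(\theta)|\bigr).$$
At time $0$, the agent plays the common action $a_\theta(Z_0)$ and sets $L_0(\theta)=\bar L_0=1$. At each time $t\ge1$, it does the following.

1. Call $\theta$ *active* if $L_{t-1}(\theta)\le20$ and $\chi_t(\theta)<\tau$. Set
$$L_t(\theta,a)=\mathbf 1\{\theta\text{ active}\}\,L_{t-1}(\theta)\,m\,p_\theta(a\mid Z_t),\qquad \bar L_t(a)=\sum_\theta\nu(\theta)L_t(\theta,a).$$
2. Let $\mathcal A_t=\{a:\bar L_t(a)\ge\kappa\}$. Play each $a\in\mathcal A_t$ with probability $\bar L_t(a)/(m\bar L_{t-1})$. These probabilities sum to at most one.
3. If an action $A_t$ is played, set $L_t(\theta)=L_t(\theta,A_t)$ and $\bar L_t=\bar L_t(A_t)$. Otherwise the block ends with length $N=t$, and the next block starts at the current history.

No hypothesis is active at time $\tau$, so $1\le N\le\tau$. Define the weights $w_t(\theta)=L_t(\theta)/\bar L_t$ for $t<N$, and $w_t(\theta)=0$ for $t\ge N$. They satisfy $w_t\le20m/\kappa=W$. The weight lost to excluded actions is
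$$c_t(\theta)=w_{t-1}(\theta)\,\mathbf 1\{\theta\text{ active}\}\sum_{a\notin\mathcal A_t}p_\theta(a\mid Z_t),\qquad1\le t\le N,$$
with $c_t=0$ for $t>N$. The *score* of $\theta$ is
$$G(\theta)=\sum_{t<N}w_t(\theta)\bigl[\ell-R_t-y_t(\theta)\bigr]+d_\theta\Bigl[\frac1m-2\sum_{t=1}^Nc_t(\theta)\Bigr].\tag{2}$$
A positive score is evidence against $\theta$. We write $\bar G=\sum_\theta\nu(\theta)G(\theta)$.

Since $w_t>0$ implies $\chi_t<\tau$, the first sum in (2) has absolute value at most $W(\tau+1+1.1\tau)$. The remaining term has absolute value at most $1+4W\tau$. Hence
$$|G(\theta)|\le9W\tau\qquad\text{and}\qquad|\eta G(\theta)|\le\tfrac1{40}.\tag{3}$$

**Epochs.** An epoch starts with a nonempty set $K\subseteq\Theta$ of surviving hypotheses. It uses the following centerpoint property, which is known for tropical medians [CJ24] and is related to the balanced points of [CLY24].

**Lemma 2.** *There is a function $\hat g\colon\mathcal Z\to\mathbb R$ with $\max\hat g-\min\hat g\le1.1\tau$ such that, for every $z$, the set*
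$$K_z=\{\theta\in K: z\text{ maximizes }g_\theta-\hat g\}$$
*has at least $|K|/n$ elements.*

*Proof.* The function
$$x\mapsto\frac1{|K|}\sum_{\theta\in K}\max_z\bigl(g_\theta(z)-x(z)\bigr)+\frac1n\sum_zx(z)$$
is convex, piecewise affine and bounded below, so it has a minimizer $\hat g$. Lowering $\hat g(z)$ by a small $\epsilon>0$ changes it by $\epsilon(|K_z|/|K|-1/n)$, which must be nonnegative. Finally, any $\theta\in K_z$ gives $\hat g(z)-\hat g(z')\le g_\theta(z)-g_\theta(z')\le1.1\tau$. ∎

Partition $K_z$ according to the pair $(a_\theta(z),\lfloor\log_2(\tau d_\theta)\rfloor)$, and let $\Theta_z$ be a largest part. Then $|\Theta_z|\ge|K|/(nm\Lambda)$. For each $z$, initialize a separate table $\mu_z(\theta)=1$, $\theta\in\Theta_z$.

A block that starts at agent state $z$ uses $\Theta'=\Theta_z$ and $\nu\propto\mu_z$. After the block, the agent updates
$$\mu_z(\theta)\leftarrow\mu_z(\theta)\bigl(1-\eta G(\theta)\bigr),\qquad\theta\in\Theta_z.$$
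If the average of $\mu_z$ over $\Theta_z$ is now below $\delta/2$, the epoch ends. Every $\theta\in\Theta_z$ with $\mu_z(\theta)<\delta$ is then removed from $K$.

**Trials.** The agent keeps a pair $(U,j)$, initially $(1,0)$. A trial uses the level $\ell=(U-2^{-j})_+$, resets $K=\Theta$, and runs successive epochs. It ends after the first block at which one of the following holds.

- *Failure:* $K$ is empty. Then $(U,j)\leftarrow(\ell,(j-1)_+)$.
- *Success:* $K$ is nonempty and the trial has lasted at least $2^jC$ steps. Then $j\leftarrow j+1$.

**Unknown duration.** Let $D(T)=n^{3/2}m^2\log_2^2(2nT)$. The final agent works in phases $k=0,1,\dots$. In phase $k$, it runs the above procedure afresh for $T_k=2^k$ steps with $\tau=\lceil\sqrt{T_k}/D(T_k)\rceil$.

### 3.2 Establishing the regret bound

**Theorem 1.** *There is a universal constant $c_0$ such that, in every environment, for every policy $\pi$ with $\tau_\pi<\infty$ and every $T\ge1$, the agent of Sec. 3.1 satisfies*
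$$\mathrm{Reg}_\pi(T)\le\Bigl(1-\frac1m\Bigr)\bar\Delta_{\tau_\pi}T+c_0(1+\tau_\pi)\,n^{3/2}m^2\sqrt T\,\log_2^2(2nT).$$

*Proof.* The argument rests on three claims, proved in Appendix A. They concern the procedure with fixed $T$ and $\tau$, started from any history. Define
$$\ell^\star=\lambda_\pi-\Bigl(1-\frac1m\Bigr)\Delta_\tau-\frac{\tau_\pi+90}{\tau},$$
and let $\mathbb E_0$ denote conditional expectation at the start of a block.

The first claim makes it unlikely that a level at or below $\ell^\star$ is rejected.

**Proposition 1.** *If $\ell^\star>0$, there is a $\theta^\star\in\Theta$ such that every block with $\ell\le\ell^\star$ and $\theta^\star\in\Theta'$ satisfies $\mathbb E_0\bigl[(1-\eta G(\theta^\star))^{-1}\bigr]\le1$.*

The second shows that a shortfall in reward appears in the average score.

**Proposition 2.** *Every block of an epoch satisfies*
$$\mathbb E_0\Bigl[\sum_{t<N}(\ell-R_t)+\hat g(Z_0)-\hat g(Z_N)\Bigr]\le\mathbb E_0[\bar G].$$

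The third combines these facts over all trials.

**Proposition 3.** *For every $T'\le T$, we have $\mathbb E\sum_{t=1}^{T'}(\ell^\star-R_t)\le80\,C\log_2(2T)$.*

Since $\tau\le T$, we have $M=O(n^2m^2\log^2(2T))$, and hence $C\log_2(2T)=O(D(T)^2\tau)$.

Consider the first $T'$ steps of phase $k$, and write $D=D(T_k)$. If $T_k\le D^2$, their regret is at most $T_k\le D\sqrt{T_k}$. If $\tau<\tau_\pi$, it is at most $T_k\le\tau_\pi T_k/\tau\le\tau_\pi D\sqrt{T_k}$.

In the remaining case, $\Delta_\tau\le\bar\Delta_{\tau_\pi}$ and $\sqrt{T_k}/D\le\tau\le2\sqrt{T_k}/D$. Proposition 3 then bounds the regret by
$$\Bigl(1-\frac1m\Bigr)\bar\Delta_{\tau_\pi}T'+\frac{(\tau_\pi+90)T_k}{\tau}+O(D^2\tau)=\Bigl(1-\frac1m\Bigr)\bar\Delta_{\tau_\pi}T'+O\bigl((1+\tau_\pi)D\sqrt{T_k}\bigr).$$
Every phase that starts by time $T$ has $T_k\le T$. Summing over these phases proves the theorem. ∎

**Remark 1.** The reference policy may use the whole history. In particular, if an optimal policy has a finite averaging time, Theorem 1 bounds the regret against the optimal average reward.

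### 3.3 Characterizing the optimal coefficient and rate

**Theorem 2.** *Let $n=1$ and $m\ge2$, and consider any agent, with unrestricted memory and computation.*

- ***Lower bound on the coefficient.*** *For every $\Delta\in[0,1]$ and every $T$, there are an environment with $\bar\Delta_1\le\Delta$ and a policy with $\tau_\pi=0$ such that $\mathrm{Reg}_\pi(T)\ge(1-1/m)\Delta T$.*
- ***Lower bound on the rate.*** *For every $T\ge m$, there are an environment with $\bar\Delta_1=0$ and a policy with $\tau_\pi=0$ such that $\mathrm{Reg}_\pi(T)\ge c_1\sqrt{mT}$, where $c_1>0$ is universal.*

*Proof.* For a sequence $b\in\mathcal A^{\mathbb N}$, let $Y_{t+1}=\mathbf 1\{A_t=b_t\}$ and $R_t=\Delta Y_{t+1}$. Then $Q^\star_\tau(H_t,a)=\Delta\mathbf 1\{a=b_t\}+\gamma\tau\Delta$, so $\Delta_\tau\le\Delta$ for every $\tau$. The policy $A_t=b_t$ has $\lambda_\pi=\Delta$ and $\tau_\pi=0$. If the $b_t$ are independent and uniform, every agent earns $\Delta T/m$ in expectation. So it earns at most this much for some fixed $b$.

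For the second claim, every algorithm has expected regret at least $c_1\sqrt{mT}$ on some $m$-armed Bernoulli bandit when $T\ge m$ [ACFS02, Theorem 5.1 and its proof]. A bandit has zero distortion, and playing its best arm has zero averaging time. ∎

Thus $1-1/m$ is the least $\alpha$ for which an agent can guarantee regret $\alpha\bar\Delta_{\tau_\pi}T+o(T)$, with a remainder that depends only on $n$, $m$, $\tau_\pi$ and $T$. The least possible exponent of $T$ in such a remainder is $1/2$.

**Remark 2.** A loss of $\Delta$ per step is quoted in [DVZ22] as a limit for policies based on the agent state. This limit does hold for deterministic stationary policies: take $n=1$ and pay $\Delta$ whenever the action changes. It does not apply to randomized policies, as Lemma 1 explains.

## 4 Conclusion

We determined the price of using a non-Markovian agent state in online RL. It is $(1-1/m)\Delta$ per step, and it can be attained with a square-root remainder that is independent of the size of the environment. An induced MDP discards the history at every step and can lose a full $\Delta$. Discarding it at stopping times defined by a likelihood ratio removes the excess loss and keeps the importance weights bounded. Attaining the same guarantee in polynomial time remains open.

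## Appendix A. Proof of claims in Theorem 1

Within a block, let $\mathcal F_t$ be the information just before the decision at time $t$, including the history $H_t$. Let $\mathcal G_t$ also include that decision, which is either an action or the end of the block.

By the definition of the action probabilities, for $1\le t\le N$ and any $\mathcal F_t$-measurable function $F$ on $\mathcal A$,
$$\mathbb E[w_t(\theta)F(A_t)\mid\mathcal F_t]=w_{t-1}(\theta)\,\mathbf 1\{\theta\text{ active}\}\sum_{a\in\mathcal A_t}p_\theta(a\mid Z_t)F(a).\tag{4}$$
In particular, $\mathbb E[w_t(\theta)\mid\mathcal F_t]\le w_{t-1}(\theta)$.

### A.1 Proof of Proposition 1

**Step 1: the true hypothesis.** Let $q(z,a)$ be $\inf_{\sigma(h)=z}Q^\star_\tau(h,a)$, rounded down to a multiple of $1/\tau$. If no history has agent state $z$, put $q(z,a)=\tau$. Let
$$d=\frac{\lceil\tau\Delta_\tau\rceil+1}{\tau}\le\Delta_\tau+\frac2\tau .$$
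Since $\ell^\star>0$ and $m\ge2$, we have $\Delta_\tau/2+90/\tau<1$, so $d\le2$. Thus $\theta^\star=(q,d)\in\Theta$, and
$$q(\sigma(h),a)\le Q^\star_\tau(h,a)\le q(\sigma(h),a)+d\qquad\text{for all }h,a.$$
For the rest of this proof, we omit $\theta^\star$ from the notation.

Put $\rho=\min_zv(z)/\tau\ge0$. Since $v(\sigma(h))\ge V^\star_\tau(h)-d$, inequality (1) gives $\rho\ge\lambda_\pi-(\tau_\pi+2)/\tau$. Therefore,
$$\ell\le\ell^\star\le\rho-\Bigl(1-\frac1m\Bigr)d-\frac{86}\tau.\tag{5}$$

The part of the value that the agent state does not capture is
$$e(h,a)=Q^\star_\tau(h,a)-v(\sigma(h)),\qquad e(h)=\max_ae(h,a).$$
We always have $e(h,a)\le d$, and $e(h,a)\ge0$ when $a$ is greedy for $q$. Hence $0\le e(h)\le d$.

The sparsemax threshold at $z$ lies in $[v(z)-d,v(z))$. So greedy actions belong to the support of $p(\cdot\mid z)$, and $e(h,a)\ge-d$ on that support. Lemma 1 gives
$$\sum_ap(a\mid z)\,e(h,a)\ge e(h)-d+d\,\|p(\cdot\mid z)\|_2^2,\qquad z=\sigma(h).\tag{6}$$

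**Step 2: a Bellman inequality with a variance margin.** Suppose $w_t>0$. Then $A_t$ lies in the support of $p(\cdot\mid Z_t)$. All expectations in this step are conditional on $\mathcal G_t$. Write $u=u(Z_t)$, $u'=u(Z_{t+1})$ and
$$b=\mathbb E[R_t+e(H_{t+1})]-e(H_t,A_t)-\rho\le5 .$$
The Bellman equation for $Q^\star_\tau$, together with $e(H_{t+1})\ge0$, gives $u\le b+\gamma\,\mathbb Eu'$. So $x=\mathbb Eu'-u$ satisfies $x\ge-b+\mathbb Eu'/\tau$. This implies first that $x\ge-5$, and then that $x\ge-b+(u-5)/\tau$. By the definition of $g$,
$$\mathbb Ey_t=x+\frac{ux}{5\tau}+\frac{\mathbb E(u'-u)^2}{10\tau}\ge-b-\frac5\tau+\frac{\mathbb E(u'-u)^2}{10\tau}.$$
Since $|y_t|\le1.2\,|u'-u|$, we obtain
$$\mathbb E\bigl[R_t+y_t+e(H_{t+1})\bigr]-e(H_t,A_t)\ge\rho-\frac5\tau+\frac{\mathbb Ey_t^2}{15\tau}.\tag{7}$$

**Step 3: the savings pay for the end of the block.** Define
$$J_t=w_t\Bigl[e(H_t,A_t)+\frac dm\bigl(2-\ln(1+L_t)\bigr)-\frac{3\chi_t}\tau\Bigr],$$
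$$I_t=w_{t-1}\Bigl[e(H_t)-\Bigl(1-\frac1m\Bigr)d+\frac dm\bigl(2-\ln(1+L_{t-1})\bigr)-\frac{3\chi_t}\tau\Bigr].$$
Each is understood to be zero when its weight is zero. We claim that
$$\mathbb E[J_t\mid\mathcal F_t]+2dc_t\ge I_t,\qquad1\le t\le\tau.\tag{8}$$
We may assume $w_{t-1}>0$.

Suppose first that $\theta^\star$ is not active. Then the left side of (8) is zero, while
$$I_t\le w_{t-1}\Bigl[\frac dm\bigl(3-\ln(1+L_{t-1})\bigr)-\frac{3\chi_t}\tau\Bigr].$$
This is nonpositive if $L_{t-1}>20$, because $\ln21>3$. It is also nonpositive if $\chi_t\ge\tau$, because $d/m\le1$.

Suppose next that $\theta^\star$ is active. Write $p=p(\cdot\mid Z_t)$ and $L=L_{t-1}$, and let
$$F(a)=e(H_t,a)+\frac dm\bigl(2-\ln(1+Lmp_a)\bigr)-\frac{3\chi_t}\tau\le2d .$$
By (4) and the definition of $c_t$, the left side of (8) is at least $w_{t-1}\sum_{a\in\mathcal A}p_aF(a)$. Jensen's inequality and $m\|p\|_2^2\ge1$ give
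$$\sum_ap_a\ln(1+Lmp_a)\le\ln\bigl(1+Lm\|p\|_2^2\bigr)\le\ln(1+L)+m\|p\|_2^2-1 .$$
Multiply this by $d/m$ and subtract it from (6). The terms $d\|p\|_2^2$ cancel, and (8) follows.

**Step 4: an exponential moment.** For $0\le t<\tau$, let
$$X_t=w_t(\ell-R_t-y_t)+J_t-J_{t+1}-2dc_{t+1}.$$
We have $J_\tau=0$. The first action is greedy, so $J_0\ge(d/m)(2-\ln2)\ge d/m$. Hence $G\le\sum_tX_t$.

If $w_t=0$, then $X_t=0$. Otherwise, condition on $\mathcal G_t$. Applying (8) at time $t+1$, and then (7) and (5), gives
$$\begin{aligned}\mathbb EX_t&\le w_t\,\mathbb E\Bigl[\ell+\Bigl(1-\frac1m\Bigr)d-R_t-y_t+e(H_t,A_t)-e(H_{t+1})+\frac{3(1+|y_t|)}\tau\Bigr]\\&\le\frac{w_t}\tau\,\mathbb E\Bigl[-81-\frac{y_t^2}{15}+3(1+|y_t|)\Bigr]\\&\le-\frac{w_t}{30\tau}\bigl(300+\mathbb Ey_t^2\bigr).\end{aligned}$$
The last inequality uses $3(1+|y|)\le71+y^2/30$.

When $w_t>0$, we have $|e(H_t,A_t)|\le2$, $\chi_t<\tau$ and $(d/m)\ln(1+L_t)\le(2/m)\ln(1+20m)<4$. So $|J_t|\le9w_t$. Since $c_{t+1}\le w_t$, it follows that
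$$|X_t|\le w_t(14+|y_t|)+9w_{t+1}.$$
Using $w_t\le W$ and $\mathbb Ew_{t+1}^2\le Ww_t$, we get
$$\mathbb EX_t^2\le3Ww_t\bigl(277+\mathbb Ey_t^2\bigr).$$

Now $4\eta=1/(90W\tau)$, so $|4\eta X_t|\le1$ and $\mathbb EX_t+4\eta\,\mathbb EX_t^2\le0$. The inequality $\exp(s)\le1+s+s^2$ for $|s|\le1$ gives $\mathbb E[\exp(4\eta X_t)\mid\mathcal G_t]\le1$. Since $X_t$ is $\mathcal G_{t+1}$-measurable, iterating yields $\mathbb E_0\exp(4\eta G)\le1$.

Finally, for $|s|\le1/40$,
$$\frac1{1-s}\le1+s+2s^2+\frac83s^3\le\frac34+\frac14\exp(4s).$$
By (3), we may substitute $s=\eta G$. Taking expectations proves the proposition. ∎

### A.2 Proof of Proposition 2

We treat the terms of (2) in turn.

**Rewards.** For $t<N$, we have $\sum_\theta\nu(\theta)w_t(\theta)=1$. So the reward terms of $\bar G$ add up to $\sum_{t<N}(\ell-R_t)$.

**Potentials.** Fix $\theta\in\Theta'\subseteq K_{Z_0}$ and let $\phi=(g_\theta-\hat g)-(g_\theta-\hat g)(Z_0)$. Then $\phi\le0$ and $\phi(Z_0)=0$. Since $w_\tau=0$, summation by parts gives
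$$\sum_{t<N}w_t(\theta)\bigl[\phi(Z_t)-\phi(Z_{t+1})\bigr]=\sum_{t=1}^\tau\bigl[w_t(\theta)-w_{t-1}(\theta)\bigr]\phi(Z_t).$$
By (4), the right side has nonnegative expectation. Averaging over $\nu$, we obtain
$$\mathbb E_0\Bigl[-\sum_\theta\nu(\theta)\sum_{t<N}w_t(\theta)y_t(\theta)\Bigr]\ge\mathbb E_0\bigl[\hat g(Z_0)-\hat g(Z_N)\bigr].$$

**Excluded actions.** Let $\Gamma_t=1/\bar L_t$ for $t<N$, and $\Gamma_t=0$ for $t\ge N$. For $1\le t\le N$, the action probabilities give $\mathbb E[\Gamma_t\mid\mathcal F_t]=\Gamma_{t-1}|\mathcal A_t|/m$. Therefore,
$$\sum_\theta\nu(\theta)c_t(\theta)=\sum_{a\notin\mathcal A_t}\frac{\bar L_t(a)}{m\bar L_{t-1}}\le\kappa\bigl(\Gamma_{t-1}-\mathbb E[\Gamma_t\mid\mathcal F_t]\bigr).$$
Since $\Gamma_0=1$, the sum of the left side over $t$ has expectation at most $\kappa$.

By the choice of $\Theta_z$, all $d_\theta$ with $\theta\in\Theta'$ lie in an interval $[d_0,2d_0]$. So the $\nu$-average of the last term of (2) has expectation at least $d_0/m-4d_0\kappa=0$.

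Adding the three contributions proves the proposition. ∎

### A.3 Proof of Proposition 3

The claim is trivial if $\ell^\star\le0$, so assume $\ell^\star>0$. We consider only the blocks that start by time $T'$, of which there are at most $T$. For the analysis, let the last of them run to completion. This changes $\sum_t(\ell^\star-R_t)$ by at most $\tau$. The last epoch and the last trial may be incomplete.

**Step 1: one trial.** For each block, define
$$\zeta=\sum_{t<N}(\ell-R_t)+\hat g(Z_0)-\hat g(Z_N)-\bar G .$$
These variables are bounded, and whether a block is counted is known at its start. By Proposition 2, their total has nonpositive expectation.

A block that starts at $z$ multiplies the average of $\mu_z$ by $1-\eta\bar G$. By (3) and the rule for ending an epoch, this average never falls below $\delta/4$. So, within an epoch, the values of $\bar G$ for blocks that start at $z$ sum to at most $\eta^{-1}\ln(4/\delta)$. The terms in $\hat g$ telescope over the epoch. Hence every epoch satisfies, on every sample path,
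$$\sum_t(\ell-R_t)\le\sum\zeta+\frac n\eta\ln\frac4\delta+2\tau .$$

When an epoch ends by the averaging rule, Markov's inequality shows that at least half of $\Theta_z$ is removed. This is at least a fraction $1/(2nm\Lambda)$ of $K$. So a trial contains at most $M$ epochs, and its total of $\ell-R_t$ is at most $C+\sum\zeta$.

Let $s_i$ and $\ell_i$ be the length and the level of trial $i$. We have shown that
$$\mathbb E\sum_{t=1}^{T'}(\ell^\star-R_t)\le\tau+\mathbb E\,\Sigma,\qquad\text{where }\ \Sigma=\sum_i\bigl[C+s_i(\ell^\star-\ell_i)\bigr].\tag{9}$$

**Step 2: false rejections.** Consider an epoch with $\ell\le\ell^\star$ and a state $z$ with $\theta^\star\in\Theta_z$. By Proposition 1, $1/\mu_z(\theta^\star)$ is a nonnegative supermartingale over the blocks of that epoch, starting at one. By Ville's inequality, it exceeds $1/\delta$ with probability at most $\delta$.

There are at most $T$ epochs and $n$ states. So there is an event $\Omega_0$ of probability at least $1-1/T$ on which no trial with $\ell\le\ell^\star$ fails. Outside $\Omega_0$, we use the bound $\Sigma\le CT+T+\tau\le3CT$.

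**Step 3: the search over levels.** Work on $\Omega_0$. A failed trial has $\ell>\ell^\star>0$. Thus it has $j\ge1$ and lowers $U$ by exactly $2^{-j}$. It follows that $U\ge\ell^\star$ throughout. Since each failure lowers $j$ by one, there are no more failures than successes.

A trial with parameters $(U,j)$ has length $s\le2^jC+\tau$ and level $\ell\ge U-2^{-j}$. Its term in $\Sigma$ is therefore at most
$$3C-s\,(U-\ell^\star).$$
Call a success *narrow* if $U-\ell^\star<6\cdot2^{-j}$. Every other success has $s(U-\ell^\star)\ge6C$. The number of trials is at most one plus twice the number of successes. Hence
$$\Sigma\le3C+6C\cdot\#\{\text{narrow successes}\}.$$

Between two successes with the same index $j$, there is a failure with index $j+1$, which lowers $U$ by $2^{-j-1}$. Since $U$ never increases and stays at least $\ell^\star$, there are at most 12 narrow successes with index $j$.

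A success requires $2^jC\le T+\tau$, and hence $2^j\le T$. So at most $\log_2(2T)$ indices occur among the successes, and
$$\Sigma\le3C+72\,C\log_2(2T)\qquad\text{on }\Omega_0 .$$
Together with Step 2, this bounds the right side of (9) by $\tau+6C+72\,C\log_2(2T)\le80\,C\log_2(2T)$. ∎

## Appendix B. Limitations

The agent stores $\exp(O(nm\log T))$ hypotheses, whereas the agent of [DVZ22] is computationally efficient. Our bound holds in expectation, and the factor $(1+\tau_\pi)n^{3/2}m^2$ is not claimed to be optimal.

The exponent $1/2$ is optimal for a remainder that is uniform in the distortion. We do not rule out a smaller remainder that depends on a fixed $\Delta>0$.

Finally, the update function of the agent state is fixed. Learning it together with the policy is not covered.
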